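# Sharp stability bounds for scale-variant topological features of complex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-variant persistence diagrams describe a network through the shape of its diffusion process over a range of timescales. Tran, Vo, and Hasegawa stated that the bottleneck distance between two such diagrams is at most twice the largest timescale times the spectral norm of the change in the random walk Laplacian. We show that this inequality, which is correct for regular networks, fails by an unbounded factor in the presence of hubs. We replace it by three bounds valid for all undirected weighted networks. The first restores the inequality with a smaller norm and a degree factor. The second grows only as the square root of the timescale. The third removes the timescale altogether: the diagrams move by at most an absolute constant times a Hellinger distance between the edge weights, in which each edge is weighted by its effective resistance. This bound allows insertions and deletions of edges, and its constant is independent of the size, the degrees, and the spectral gap. In every homological dimension, each bound is attained up to a constant factor.

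## I. Introduction

Measured networks contain missing edges, spurious edges, and noisy weights, so a descriptor of network structure needs a guarantee that such errors have a limited effect. Diffusion is a natural source of descriptors because its duration selects the scale at which the network is viewed [2]. Tran, Vo, and Hasegawa [1] mapped each node to the distribution of a random walker started there, computed the persistent homology of the resulting point cloud, and collected the diagrams over many timescales. Their main theorem bounds the change in these *scale-variant topological features* by $2\tau_K$ times the spectral norm of the change in the random walk Laplacian, where $\tau_K$ is the largest timescale.

This guarantee has two limitations. Firstly, its proof treats the random walk Laplacian as a symmetric matrix, which it is not when the degrees differ. Secondly, the bound deteriorates linearly in $\tau_K$, although large timescales are the ones that reveal communities and other large structures.

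Here we address both limitations. We give counterexamples to the stated inequality and determine the correct order of its constant. For unweighted networks, we show that the optimal dependence on the timescale is $\sqrt{\tau_K}$. Our principal result is a bound that holds for all timescales at once, with an absolute constant and without any mixing assumption. As a consequence, the features are Lipschitz functions of the logarithms of the edge weights in the Euclidean norm, uniformly over all networks and timescales. Their fluctuations under independent log-normal noise therefore do not grow with the network.

## II. Method

### A. Scale-variant topological features

We use the construction of Ref. [1]. Let $\mathcal G$ be an undirected network on a set $V$ of $N$ nodes, with weights $w_{ij}=w_{ji}\ge0$, no self-loops, and strengths $W_i=\sum_jw_{ij}$. Its transition matrix $P_{\mathcal G}$ has entries $w_{ij}/W_i$, and an isolated node is assigned $P_{ii}=1$. The random walk Laplacian is $L_{\mathcal G}=I-P_{\mathcal G}$. At timescale $\tau$, node $i$ is represented by the probability vector

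$$
\boldsymbol p_{\mathcal G}(\tau|i)=\boldsymbol u_i\exp(-\tau L_{\mathcal G})\in\mathbb R^N,
$$

where $\boldsymbol u_i$ is the $i$th coordinate row vector. The Vietoris–Rips complex of these $N$ points at threshold $\varepsilon$ consists of the subsets of Euclidean diameter at most $\varepsilon$. The birth and death thresholds $(b,d)$ of its $l$-dimensional holes form the diagram $D^{(2)}_{(l),\tau}(\mathcal G)$. For a set of positive timescales $\mathcal T=\{\tau_1<\dots<\tau_K\}$, the scale-variant diagram is

$$
D^{(3)}_{(l)}(\mathcal G)=\{(b,d,\tau):\ \tau\in\mathcal T,\ (b,d)\in D^{(2)}_{(l),\tau}(\mathcal G)\}.
$$

Fix $\xi>0$. Matching two points costs $\max(|b-b'|,|d-d'|,\xi|\tau-\tau'|)$, and leaving a point unmatched costs $(d-b)/2$. The bottleneck distance $d^{(3)}_{\mathrm B,\xi}$ is the minimum over matchings of the largest cost. For a second network $\mathcal H$ on $V$, with weights $w'_{ij}$, we abbreviate

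$$
d_l(\mathcal G,\mathcal H)=d^{(3)}_{\mathrm B,\xi}\big(D^{(3)}_{(l)}(\mathcal G),D^{(3)}_{(l)}(\mathcal H)\big),\qquad E=L_{\mathcal G}-L_{\mathcal H}.
$$

The inequality stated in Ref. [1] is

$$
d_l(\mathcal G,\mathcal H)\le2\tau_K\|E\|_2.\tag{1}
$$

### B. Measures of a perturbation

In place of the spectral norm we use the largest Euclidean norm of a row,

$$
\|E\|_{2,\infty}=\max_i\|\boldsymbol u_iE\|_2\le\|E\|_2 .
$$

Two ratios describe heterogeneity. Let $\kappa_{\mathcal G}$ be the largest ratio of two strengths within a connected component of $\mathcal G$, taken to be $1$ for an isolated node, and put $\kappa=\min(\kappa_{\mathcal G},\kappa_{\mathcal H})$. Let $\nu=p_{\max}/p_{\min}$ be the ratio of the largest to the smallest nonzero entry among those of $P_{\mathcal G}$ and $P_{\mathcal H}$. For unweighted networks without isolated nodes, $\nu$ is the ratio of the largest to the smallest degree.

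Our last measure is electrical. The effective resistance of an edge $e=\{a,b\}$ is

$$
R_e=\max_{f:\,\mathcal E(f)>0}\frac{(\nabla_ef)^2}{\mathcal E(f)},\qquad \nabla_ef=f(a)-f(b),\qquad \mathcal E(f)=\sum_ew_e(\nabla_ef)^2.\tag{2}
$$

Let $\bar R_e$ be the resistance in the *union network*, whose weights are $\bar w_e=\max(w_e,w'_e)$. Summing over its edges, we define

$$
\rho(\mathcal G,\mathcal H)^2=\sum_e\bar R_e\big(\sqrt{w_e}-\sqrt{w'_e}\big)^2.\tag{3}
$$

Replacing $\bar R_e$ by the resistance in the unperturbed network can only increase this quantity.

### C. Robustness of scale-variant topological features

Our main theorem is the following. *For all undirected weighted networks $\mathcal G$ and $\mathcal H$ on the same node set, and for all $l\ge0$, $\xi>0$, and $\mathcal T$,*

$$
d_l(\mathcal G,\mathcal H)\le\min\Big\{\,2\sqrt\kappa\,\tau_K\|E\|_{2,\infty},\quad4\sqrt{\nu\tau_K}\,\|E\|_{2,\infty},\quad34\,\rho(\mathcal G,\mathcal H)\,\Big\}.\tag{4}
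$$

The first two bounds are proved in Appendix A, and the third in Appendix B.

If either network has constant strength on each component, then $\kappa=1$, and the first bound implies Eq. (1) with a smaller norm. For two unweighted regular networks of the same degree, the second bound replaces the factor $2\tau_K$ by $4\sqrt{\tau_K}$. The third bound does not involve $\mathcal T$, and the two networks need not be connected or have the same edges.

The third bound rests on an entrywise estimate: the square root of each transition probability, at each time, is Lipschitz with an absolute constant in the infinitesimal form of $\rho$. Since the transition probabilities from a node sum to one, this controls the Euclidean displacement of its point with no loss in $N$.

## III. Results

### A. Failure of the degree-free inequality

The proof of Eq. (1) infers $\|\exp(-\tau L_{\mathcal G})\|_2=1$ from the eigenvalues of $L_{\mathcal G}$. However, a stochastic matrix has spectral norm one only if it is doubly stochastic, which here forces $\kappa_{\mathcal G}=1$. The following example shows that the conclusion fails as well.

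Let $\mathcal G$ consist of $n+1$ disjoint unweighted stars with $n$ leaves each. Form the tree $\mathcal H$ by joining one *central* hub to all the other hubs. The squared entries of $E$ sum to $1/(2n)+1/(n+1)$, so $\|E\|_2\to0$ as $n\to\infty$.

Fix any $\tau>0$ and put $c=\cosh\tau$ and $s=\sinh\tau$. Up to Euclidean errors that vanish uniformly as $n\to\infty$, a hub $h$ of $\mathcal G$ and its leaf $v$ are mapped to

$$
e^{-\tau}c\,\boldsymbol u_h\qquad\text{and}\qquad e^{-\tau}(\boldsymbol u_v+s\,\boldsymbol u_h).
$$

Both vectors have norm $e^{-\tau}c$, and different stars are orthogonal. Hence $\mathcal G$ has a zero-dimensional hole with finite death threshold $\sqrt2e^{-\tau}c+o(1)$.

In $\mathcal H$, a walker at the central hub returns after two jumps with probability $1/2+o(1)$. For the central star, $c$ and $s$ are therefore replaced by $c'=\cosh(\tau/\sqrt2)$ and $s'=\sqrt2\sinh(\tau/\sqrt2)$. The other stars are unchanged in the limit. Since $|c-s|\le1$ and $|c'-s'|\le c'$, every edge of $\mathcal H$ joins points at distance at most $e^{-\tau}\sqrt{c^2+c'^2}+o(1)$. This bounds all finite zero-dimensional death thresholds of $\mathcal H$.

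As $c'<c$, the bottleneck distance at timescale $\tau$ stays bounded away from zero. Matching across timescales costs at least $\xi\min_j(\tau_{j+1}-\tau_j)$. Thus, for every $\mathcal T$ and $\xi$, Eq. (1) is false for $l=0$, even if $2$ is replaced by any other constant.

### B. Optimality of the bounds

For every $l\ge0$, there are constants $c_l,t_l>0$ for which the following statements hold with $\mathcal T=\{\tau\}$ (see Appendix C).

(i) For every $\tau\ge t_l$ and every integer $n\ge t_l$, there are connected networks with $n\le\kappa\le2n$ and
$$
d_l(\mathcal G,\mathcal H)\ge c_l\sqrt\kappa\,\tau\|E\|_2>0 .
$$

(ii) For the same $\tau$ and $n$, there are connected unweighted networks with $n\le\nu\le2n$ and
$$
d_l(\mathcal G,\mathcal H)\ge c_l\sqrt{\nu\tau}\,\|E\|_2>0 .
$$

(iii) For arbitrarily large $N$, there are a timescale $\tau$ and networks with the same edges such that
$$
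d_l(\mathcal G,\mathcal H)\ge c_l,\qquad\max_e|\log(w'_e/w_e)|\le\frac1{c_l\sqrt N}.
$$

Statements (i) and (ii) show that the first two bounds in Eq. (4) have the optimal order in both parameters, even against the larger norm $\|E\|_2$. They also disprove Eq. (1) in every dimension $l$. Statement (iii) concerns the third bound, as we explain next.

### C. Robustness against edited edges and fluctuating weights

By Kirchhoff's formula [3], $\bar w_e\bar R_e$ is the probability that $e$ belongs to a random spanning tree of its component in the union network, sampled proportionally to the product of its weights. In particular,

$$
\bar w_e\bar R_e\le1,\qquad\sum_e\bar w_e\bar R_e\le N-1.\tag{5}
$$

For unweighted networks with a connected union, $\rho^2$ is thus the expected number of edited edges in a uniform spanning tree of the union. For example, suppose that $k$ edges are inserted or deleted, and that the endpoints of each have at least $m$ common neighbors in the union. Then $\bar R_e\le2/m$, and $d_l\le34\sqrt{2k/m}$ regardless of hubs or bottlenecks elsewhere.

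Now suppose that the edges are the same, and put $\delta_e=\log(w'_e/w_e)$. We have $(\sqrt{w_e}-\sqrt{w'_e})^2\le\bar w_e\delta_e^2/4$. Equations (4) and (5), with Hölder's inequality, give

$$
d_l(\mathcal G,\mathcal H)\le34\rho\le17\,N^{1/2-1/q}\|\boldsymbol\delta\|_q,\qquad2\le q\le\infty.\tag{6}
$$

For the networks in (iii), the left side is at least $c_l$ and the right side is at most $17/c_l$. The third bound is therefore attained up to a constant, the power of $N$ is optimal for each $q$, and $q=2$ is the largest exponent allowing a constant independent of $N$ and $\mathcal T$.

Finally, let the logarithms of the weights be independent Gaussian variables with variances at most $\sigma^2$. Let $F$ be any real statistic of the scale-variant diagram that is $1$-Lipschitz for $d^{(3)}_{\mathrm B,\xi}$. A $C$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $s$ with probability at most $2e^{-s^2/(2C^2)}$ [4]. Equation (6) with $q=2$ therefore yields

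$$
\Pr\big(|F-\mathbb EF|\ge s\big)\le2\exp\big(-s^2/(578\sigma^2)\big)
$$

for every network and every set of timescales.

## IV. Concluding remarks and discussion

We have determined the optimal order of stability of scale-variant diagrams with respect to the random walk Laplacian, and have shown that the timescale drops out when perturbations are measured electrically. The numerical findings of Ref. [1] do not rely on Eq. (1) and are unaffected.

Our constants are not optimized. Because $\rho$ sums over all edges, the third bound is most useful for localized or square-summable perturbations. The first two bounds also cover perturbations spread over an arbitrarily large network.

The closest earlier work is Ref. [1], from which we take the reduction to point clouds and the use of Duhamel's formula. Related estimates for symmetric Laplacians concern diffusion distances [5], diagrams of heat kernel signatures [6], and diffusion scattering [7], where the spectral gap enters the constant. Classical time-uniform perturbation bounds for Markov chains involve the rate of convergence to equilibrium [8]. O'Cinneide's bound [9] avoids this rate, but concerns stationary distributions and grows linearly in $N$. Small relative changes of weights can also alter the order of the mixing time [10]. We know of no earlier bound on transition probabilities in terms of Eq. (3).

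Several ideas in the proofs come from elsewhere. The Hellinger recursion in Appendix A is standard in statistics. Controlling a change of generator by a time-integrated Fisher information is familiar for diffusions [11]. Norris, Peres, and Zhai [12] used loop erasure to obtain an anticoncentration bound of order $\sqrt N/t$ for reversible hitting times. Their extremal pure-birth chain has the same mechanism as our example (iii). The Poisson representation of the erased loops belongs to the theory of loop soups [13], and the pointwise inequality in Appendix B.4 is a local form of Glaeser's inequality [14].

## Appendix A: Proof of the bounds at a finite timescale

We use the stability theorem of Chazal, de Silva, and Oudot [15]: for two finite subsets of a Euclidean space, the bottleneck distance between their Vietoris–Rips diagrams, in any dimension, is at most twice their Hausdorff distance. Matching the diagrams one timescale at a time gives

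$$
d_l(\mathcal G,\mathcal H)\le2\max_{\tau\in\mathcal T}\max_i\|\boldsymbol p_{\mathcal G}(\tau|i)-\boldsymbol p_{\mathcal H}(\tau|i)\|_2.\tag{A1}
$$

For the first bound, assume by symmetry that $\kappa=\kappa_{\mathcal H}$. Duhamel's formula reads

$$
\boldsymbol p_{\mathcal H}(\tau|i)-\boldsymbol p_{\mathcal G}(\tau|i)=\int_0^\tau\boldsymbol p_{\mathcal G}(s|i)\,E\,e^{-(\tau-s)L_{\mathcal H}}\,ds .
$$

The vector $\boldsymbol p_{\mathcal G}(s|i)E$ is a convex combination of rows of $E$, so its norm is at most $\|E\|_{2,\infty}$. On each nontrivial component of $\mathcal H$, we have $e^{-tL_{\mathcal H}}=D^{-1/2}e^{-tA}D^{1/2}$, where $D$ is the diagonal matrix of strengths and $A$ is symmetric positive semidefinite. Hence $\|e^{-tL_{\mathcal H}}\|_2\le\sqrt\kappa$, and Eq. (A1) gives the first bound.

For the second bound, write $P=P_{\mathcal G}$ and $Q=P_{\mathcal H}$. Unless both entries vanish, $(\sqrt{P_{vy}}+\sqrt{Q_{vy}})^2\ge p_{\min}$. Therefore

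$$
h^2:=\max_v\sum_y\big(\sqrt{P_{vy}}-\sqrt{Q_{vy}}\big)^2\le\|E\|_{2,\infty}^2/p_{\min}.
$$

Put $a_k=\boldsymbol u_iP^k$ and $b_k=\boldsymbol u_iQ^k$. The Cauchy–Schwarz inequality gives

$$
\sum_y\sqrt{a_{k+1}(y)b_{k+1}(y)}\ge\sum_{v,y}\sqrt{a_k(v)b_k(v)P_{vy}Q_{vy}}\ge\Big(1-\frac{h^2}2\Big)\sum_v\sqrt{a_k(v)b_k(v)} .
$$

Thus $\|\sqrt{a_k}-\sqrt{b_k}\|_2^2\le2-2(1-h^2/2)^k\le kh^2$. For $k\ge1$, all entries of $a_k$ and $b_k$ are at most $p_{\max}$. Consequently $\|a_k-b_k\|_2^2\le4p_{\max}kh^2$, which also holds for $k=0$.

The points at timescale $\tau$ are the averages of $a_k$ and $b_k$ over a Poisson variable $k$ of mean $\tau$. By Jensen's inequality, their squared distance is at most $4\nu\tau\|E\|_{2,\infty}^2$. Equation (A1) gives the second bound.

## Appendix B: Proof of the timescale-free bound

We first consider a connected network with at least two nodes, and treat the positive edge weights $w_e$ and node masses $m_v>0$ as independent parameters. The walker $X_t$ jumps from $a$ to $b$ at rate $w_{ab}/m_a$. The diffusion of the main text is the case $m_v=W_v$.

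Let $C$ be the symmetric matrix of the form $\mathcal E$, and put $M=\operatorname{diag}(m_v)$. We write

$$
p_t(x,y)=\big(e^{-tM^{-1}C}\big)_{xy},\qquad g_t(x,y)=\frac{p_t(x,y)}{m_y},\qquad A=M^{-1/2}CM^{-1/2}.
$$

The matrix $g_t=M^{-1/2}e^{-tA}M^{-1/2}$ is symmetric and positive definite. For $t>0$, each $p_t(x,y)$ is positive and smooth in the parameters. A dot denotes differentiation with respect to a parameter $\theta$. Put

$$
S^2=\sum_e\frac{\dot w_e^2}{w_e}R_e,\qquad\mu_v=\frac{\dot m_v}{m_v}.
$$

We will prove that, for all $x$, $y$, and $t>0$,

$$
|\dot p_t(x,y)|\le\big(S+5\|\mu\|_2\big)\sqrt{p_t(x,y)}.\tag{B1}
$$

By linearity of the derivative, weights and masses can be varied separately.

### 1. Variation of the weights

Fix the masses, and put $f_s=p_{t-s}(\cdot,y)$. Duhamel's formula gives

$$
\dot p_t(x,y)=-\int_0^t\sum_{e=\{a,b\}}\dot w_e\,[g_s(x,a)-g_s(x,b)]\,\nabla_ef_s\,ds.
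$$

Differentiating $\sum_vp_s(x,v)f_s(v)^2$ in $s$ and integrating, we obtain

$$
\int_0^t\sum_{e=\{a,b\}}w_e[g_s(x,a)+g_s(x,b)](\nabla_ef_s)^2ds=p_t(x,y)-p_t(x,y)^2 .
$$

Let $\Phi(\alpha,\beta)=(\alpha-\beta)^2/(\alpha+\beta)$ for $\alpha,\beta\ge0$, with $\Phi(0,0)=0$. By the Cauchy–Schwarz inequality, the estimate $|\dot p_t|\le S\sqrt{p_t}$ follows once we show that

$$
\int_0^\infty\Phi\big(g_s(x,a),g_s(x,b)\big)\,ds\le R_e\qquad\text{for }e=\{a,b\}.\tag{B2}
$$

Suppose first that $x=a$, and put $\boldsymbol z=\boldsymbol u_a-\boldsymbol u_b$. Positive definiteness of $g_s$ gives

$$
\Phi\big(g_s(a,a),g_s(a,b)\big)\le\frac{(\boldsymbol u_ag_s\boldsymbol z^\top)^2}{\boldsymbol u_ag_s\boldsymbol u_a^\top}\le\boldsymbol zg_s\boldsymbol z^\top.
$$

Since $Cg_s=-M\partial_sg_s$, the function $\phi=\int_0^\infty g_s\boldsymbol z^\top ds$ solves $C\phi=\boldsymbol z^\top$. It is the potential of a unit current from $a$ to $b$, so $\boldsymbol z\phi=R_e$. This proves Eq. (B2) for $x=a$, and likewise for $x=b$.

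For general $x$, let $T$ be the hitting time of $\{a,b\}$. For $c\in\{a,b\}$, the strong Markov property gives

$$
g_s(x,c)=\mathbb E_x\big[\mathbf 1_{T\le s}\,g_{s-T}(X_T,c)\big].
$$

The function $\Phi$ is convex. Jensen's inequality and integration over $s$ therefore reduce Eq. (B2) to the two cases already proved.

### 2. Variation of the masses: return probabilities

Now fix the weights and let $m_v(\theta)=m_ve^{\theta\mu_v}$. Regarding $\mu$ as a diagonal matrix, we have $\dot A=-(\mu A+A\mu)/2$.

Work in an orthonormal eigenbasis of $A$, and let $\alpha_j\ge0$ be the eigenvalues of $sA/2$. The $(j,k)$ entry of $\partial_\theta e^{-sA/2}$ is $\mu_{jk}$ multiplied by

$$
\frac{\alpha_j+\alpha_k}2\cdot\frac{e^{-\alpha_k}-e^{-\alpha_j}}{\alpha_j-\alpha_k}=ce^{-c}\frac{\sinh h}h\le e^{-c}\sinh c\le\frac12 .
$$

Here $c=(\alpha_j+\alpha_k)/2$ and $h=|\alpha_j-\alpha_k|/2\le c$, with the limiting value understood when $h=0$. The Frobenius norm of $\partial_\theta e^{-sA/2}$ is thus at most $\|\mu\|_2/2$, where $\|\mu\|_2^2=\sum_v\mu_v^2$. Since $p_s(y,y)=\|\boldsymbol u_ye^{-sA/2}\|_2^2$, we conclude that

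$$
\Big|\sqrt{p^\theta_s(y,y)}-\sqrt{p^0_s(y,y)}\Big|\le\tfrac12|\theta|\,\|\mu\|_2\qquad\text{for all }s\ge0.\tag{B3}
$$

### 3. Variation of the masses: hitting times

Let $x\ne y$, let $T$ be the hitting time of $y$ from $x$, and put $U=V\setminus\{y\}$. A set used as a subscript denotes a principal submatrix, and empty determinants equal one. For a self-avoiding path $\gamma$ from $x$ to $y$, let $U_\gamma$ be the set of nodes not on $\gamma$.

The Laplace transform of $T$, as a function of the starting node, solves the linear system with matrix $(C+\lambda M)_U$ and right side $(w_{vy})_{v\in U}$. We apply Cramer's rule and expand the numerator along self-avoiding paths. For $\lambda\ge0$, this gives

$$
\mathbb E e^{-\lambda T}=\sum_\gamma\Big(\prod_{e\in\gamma}w_e\Big)\frac{\det(C+\lambda M)_{U_\gamma}}{\det(C+\lambda M)_U}=\sum_\gamma\pi_\gamma\,\frac{\det\big(I+\lambda(A_{U_\gamma})^{-1}\big)}{\det\big(I+\lambda(A_U)^{-1}\big)},
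$$

where $\pi_\gamma=(\prod_{e\in\gamma}w_e)\det C_{U_\gamma}/\det C_U$. These submatrices are positive definite because the network is connected. The numbers $\pi_\gamma$ are positive, sum to one (take $\lambda=0$), and do not depend on the masses.

Fix $\gamma$. For $v\in U$, define

$$
\psi_v(s)=(e^{-sA_U})_{vv}-(e^{-sA_{U_\gamma}})_{vv},\qquad\Lambda_\gamma(s)=\frac1s\sum_{v\in U}\psi_v(s),
$$

where the second term of $\psi_v$ is zero for $v\in\gamma$. Each term is the probability of being at $v$ at time $s$, having started at $v$ and stayed in the indicated set. Hence $\psi_v\ge0$, and $\Lambda_\gamma>0$ because $\psi_x>0$.

Apply the identity

$$
\log(1+\lambda/\alpha)=\int_0^\infty(1-e^{-\lambda s})e^{-\alpha s}\,\frac{ds}s
$$

to the eigenvalues of $A_U$ and $A_{U_\gamma}$. It yields

$$
\mathbb Ee^{-\lambda T}=\sum_\gamma\pi_\gamma\exp\Big(-\int_0^\infty(1-e^{-\lambda s})\Lambda_\gamma(s)\,ds\Big).\tag{B4}
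$$

Thus $T$ can be sampled by choosing $\gamma$ with law $\pi$ and summing the points of a Poisson process of intensity $\Lambda_\gamma$.

For either submatrix, $\partial_\theta\operatorname{tr}e^{-sA}=s\operatorname{tr}(\mu Ae^{-sA})$. It follows that $\dot\Lambda_\gamma=-\sum_v\mu_v\psi_v'$, where the prime denotes $d/ds$. The Cauchy–Schwarz inequality gives

$$
\int_0^\infty\frac{\dot\Lambda_\gamma^2}{\Lambda_\gamma}\,ds\le\sum_v\mu_v^2\int_0^\infty\frac{s\,\psi_v'(s)^2}{\psi_v(s)}\,ds\le16\|\mu\|_2^2.\tag{B5}
$$

At a zero of $\psi_v$ its derivative also vanishes, and we read $0/0$ as $0$. The last inequality is proved in Sec. 4 below. As Eq. (B5) holds at every $\theta$,

$$
\Big\|\sqrt{\Lambda^\theta_\gamma}-\sqrt{\Lambda^0_\gamma}\Big\|_{L^2(ds)}\le2|\theta|\,\|\mu\|_2 .
$$

Two Poisson processes with finite intensities $\Lambda$ and $\Lambda'$ have laws satisfying

$$
\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'}\big)^2=2-2e^{-\|\sqrt\Lambda-\sqrt{\Lambda'}\|_2^2/2}\le\big\|\sqrt\Lambda-\sqrt{\Lambda'}\big\|_2^2 ,
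$$

as follows by summing over the number of points. Apply this to the points larger than $s_0>0$, and average over $\gamma$, whose law is independent of $\theta$. The triangle inequality in $L^2$ then gives, for any left-continuous $\varphi:[0,\infty)\to[0,1]$,

$$
\Big|\sqrt{\mathbb E^\theta\varphi(T)}-\sqrt{\mathbb E^0\varphi(T)}\Big|\le2|\theta|\,\|\mu\|_2,\tag{B6}
$$

first with the truncated sum in place of $T$. The truncated sums increase to $T$ as $s_0\downarrow0$, so dominated convergence gives Eq. (B6) itself.

By the strong Markov property, $p_t^\theta(x,y)=\mathbb E^\theta\varphi_\theta(T)$, where $\varphi_\theta(s)=\mathbf 1_{s\le t}\,p^\theta_{t-s}(y,y)$. This function is left-continuous. By Eq. (B3) and Minkowski's inequality, replacing $\varphi_\theta$ by $\varphi_0$ changes the square root of the expectation by at most $|\theta|\|\mu\|_2/2$. Together with Eq. (B6), this gives

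$$
\Big|\sqrt{p^\theta_t(x,y)}-\sqrt{p^0_t(x,y)}\Big|\le\tfrac52|\theta|\,\|\mu\|_2 .
$$

The case $x=y$ is covered by Eq. (B3). Differentiating at $\theta=0$ gives the mass term of Eq. (B1).

### 4. The integral in Eq. (B5)

Put $Q(z)=\psi_v(e^z)\ge0$. The integral to be bounded equals $\int_{\mathbb R}Q'^2/Q\,dz$. By the spectral theorem,

$$
Q(z)=\sum_jc_jF(z+z_j),\qquad F(z)=\exp(-e^z),\qquad\sum_j|c_j|\le2 .
$$

The total variations of $F$ and $F'$ are $1$ and $2/e$. The function $F''=(e^{2z}-e^z)F$ vanishes at $\pm\infty$, and its two extrema, at $e^z=(3\pm\sqrt5)/2$, have absolute values below $0.31$ and $0.17$. Its total variation is therefore below $1$. Consequently $\|Q^{(k)}\|_{L^1}\le2$ for $k=1,2,3$.

Let $H(z)=\sup_{|z'-z|\le1}|Q''(z')|$. Nonnegativity and Taylor's theorem give

$$
0\le Q(z)-h|Q'(z)|+\tfrac12h^2H(z)\qquad(0\le h\le1).
$$

Where $Q'\ne0$, choose $h=|Q'|/(|Q'|+H)$. Then $Q\ge h|Q'|/2$, so $Q'^2/Q\le2(|Q'|+H)$. Since $H(z)\le|Q''(z)|+\int_{z-1}^{z+1}|Q'''|$, we obtain

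$$
\int_{\mathbb R}\frac{Q'^2}Q\,dz\le2\big(\|Q'\|_{L^1}+\|Q''\|_{L^1}+2\|Q'''\|_{L^1}\big)\le16 .
$$

This completes the proof of Eq. (B1).

### 5. Interpolation between the networks

Both point clouds lie in the probability simplex, so $d_l\le\sqrt2$. We may therefore assume $\rho\le1/20$. Define

$$
\sqrt{w_e(\theta)}=(1-\theta)\sqrt{w_e}+\theta\sqrt{w'_e},\qquad0\le\theta\le1,
$$

and let $\mathcal E_\theta$ and $\bar{\mathcal E}$ be the energy forms of $w(\theta)$ and $\bar w$. We have $|\sqrt{\bar w_e}-\sqrt{w_e(\theta)}|\le|\sqrt{w_e}-\sqrt{w'_e}|$ and $(\nabla_ef)^2\le\bar R_e\bar{\mathcal E}(f)$. Minkowski's inequality therefore gives

$$
\sqrt{\mathcal E_\theta(f)}\ge(1-\rho)\sqrt{\bar{\mathcal E}(f)} .
$$

In particular, all the interpolating networks have the same components as the union network. Isolated nodes do not move, so we restrict attention to a component with at least two nodes.

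Equation (2) gives $R_e(\theta)\le\bar R_e/(1-\rho)^2$. For $0<\theta<1$, every edge of the union has positive weight and $\dot w_e^2/w_e(\theta)=4(\sqrt{w_e}-\sqrt{w'_e})^2$. Hence $S\le2\rho/(1-\rho)$.

Take $m_v=W_v(\theta)$. Testing Eq. (2) on the indicator of $v$ shows that $R_e\ge1/W_v$ whenever $v\in e$. Thus

$$
\|\mu\|_2^2=\sum_v\frac{\big(\sum_{e\ni v}\dot w_e\big)^2}{W_v^2}\le\sum_v\sum_{e\ni v}\frac{\dot w_e^2}{w_eW_v}\le2S^2 .
$$

Square Eq. (B1), sum over $y$, take the square root, and integrate over $\theta$. For every $\tau$ and $i$, we obtain

$$
\|\boldsymbol p_{\mathcal G}(\tau|i)-\boldsymbol p_{\mathcal H}(\tau|i)\|_2\le\frac{2(1+5\sqrt2)\rho}{1-\rho}\le17\rho .
$$

Equation (A1) gives the third bound in Eq. (4).

## Appendix C: Construction of extremal networks

Fix $l$, and put $\Sigma=\{+,-\}^{l+3}$ and $B=|\Sigma|\ge8$. Both constructions below contain a large parameter $\zeta$. The notation $o(1)$ refers to $\zeta\to\infty$, uniformly in the other parameters. Implied constants may depend on $l$.

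### 1. Two reference point clouds

Take a finite orthonormal family that includes vectors $\boldsymbol e_\beta$ for $\beta\in\Sigma$. Let $X$ consist of this family and the $2(l+1)$ points

$$
\boldsymbol z_{j,\pm}=\frac2B\sum_{\beta:\,\beta_j=\pm}\boldsymbol e_\beta,\qquad1\le j\le l+1 .
$$

The squared distance between two of these points is $4/B$ if they have the same index $j$, and $2/B$ otherwise. Every other squared distance in $X$ is at least $1-2/B>4/B$.

For $l\ge1$, the points $\boldsymbol z_{j,\pm}$ form the boundary of a cross-polytope, an $l$-sphere, between the thresholds $\sqrt{2/B}$ and $\sqrt{4/B}$. Hence $(\sqrt{2/B},\sqrt{4/B})$ belongs to the $l$-dimensional diagram of $X$. For $l=0$, the diagram contains $(0,1/\sqrt2)$.

Let $Y$ be a finite set of nonnegative multiples of orthonormal vectors. Assume that each finite zero-dimensional death threshold of $Y$ equals $1$ or is at most $1/4$. We claim that $Y$ has no holes of positive dimension.

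Take $y\in Y$ of largest norm and two neighbors $y',y''$ of $y$ at some threshold. If both lie on the ray of $y$, they are neighbors of each other. Otherwise, say $y'\perp y$, and then

$$
\|y'-y''\|^2\le\|y'\|^2+\|y''\|^2\le\|y'-y\|^2 .
$$

The link of $y$ is therefore a simplex or is empty. Removing $y$ does not change homology in positive dimensions, and the claim follows by induction.

For every $l\ge0$, the bottleneck distance between the $l$-dimensional diagrams of $X$ and $Y$ is consequently at least $1/(4\sqrt B)$. By Ref. [15], point clouds within Hausdorff distance $o(1)$ of $X$ and $Y$ have diagrams at distance at least $1/(4\sqrt B)-o(1)$.

### 2. Proof of statements (i) and (ii)

Choose positive integers $a,n$ and a weight $0<\omega\le1$. Put $r=\omega/a$, and assume

$$
n,\tau\ge\zeta^2,\qquad\zeta\le r\tau\le2\zeta .
$$

These conditions imply $a\le\tau$ and $r=o(1)$.

A *block* is a complete bipartite network with unit weights between $a$ hubs and a set of leaves. A *link* between two blocks is a perfect matching of their hubs by edges of weight $\omega$. We use three types of blocks:

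- $2(l+1)$ *probes*, indexed by $(j,\pm)$, with $a$ leaves each;
- $B$ *cores*, indexed by $\Sigma$, with $na$ leaves each;
- $n$ *reservoirs*, with $na$ leaves each.

In $\mathcal G$, link probe $(j,\pm)$ to every core with $\beta_j=\pm$. Link the reservoirs in a path, and link every core to the first reservoir. Form $\mathcal H$ by adding all the remaining links between cores and reservoirs.

Both networks are connected. For large $\zeta$, the smallest strength is $a$ and the largest lies in $[na,2na]$. Thus $n\le\kappa\le2n$, and also $n\le\nu\le2n$ when $\omega=1$.

*Size of the perturbation.* Let $\mathsf W$ and $D$ denote weight and strength matrices. Then

$$
E=D_{\mathcal H}^{-1}(\mathsf W_{\mathcal H}-\mathsf W_{\mathcal G})-(I-D_{\mathcal H}^{-1}D_{\mathcal G})P_{\mathcal G}.
$$

The added edges form $a$ disjoint copies of $K_{B,n-1}$, with weight $\omega$, on nodes of strength at least $na$. The first term therefore has norm at most $r\sqrt{B/n}$.

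In the second term, the diagonal factor is at most $r$ and is supported on the hubs of cores and reservoirs. Each block has at most $2B$ links in $\mathcal G$. The corresponding rows of $P_{\mathcal G}$ thus form a nonnegative matrix with row sums $1$ and column sums at most $2B/n$. Its spectral norm is at most $\sqrt{2B/n}$. Hence

$$
\|E\|_2\le3r\sqrt{B/n}\le\frac{6\zeta\sqrt B}{\tau\sqrt n}.\tag{C1}
$$

*Position of the points.* Let $\boldsymbol\pi_\beta$ assign mass $1/2$ uniformly to each side of block $\beta$. In an isolated block, the law of the walk at time $s$ is within $O(e^{-s})$ of $\boldsymbol\pi_\beta$ in $\ell^1$.

The cores of $\mathcal G$, and the reservoirs of both networks, have at most $2B$ links. A walker leaves such a block within time $\tau$ with probability at most $2Br\tau/n=o(1)$.

In a probe, or in a core of $\mathcal H$, each jump from a hub crosses a link with probability at least $r/2$. The mean exit time is $O(1/r)=O(\tau/\zeta)$, so the walker leaves within time $\tau/4$ with probability $1-o(1)$. The exit link is uniformly distributed among the links of the block.

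Up to $o(1)$ in $\ell^1$, the laws at time $\tau$ are therefore as follows. A walker started in a core of $\mathcal G$ or in a reservoir has the law $\boldsymbol\pi_\beta$ of that block. A walker started in a probe of $\mathcal G$ has the average law of the linked cores. A walker started in a probe or core of $\mathcal H$ has the average law of the $n$ reservoirs.

All entries of these laws are at most $e^{-\tau}+1/a\le2/a$. The inequality $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ shows that the Euclidean errors are $o(1)/\sqrt a$.

Let $\boldsymbol e_\beta$ be the normalized indicator of the hubs of $\beta$. For cores and reservoirs, $\|2\sqrt a\,\boldsymbol\pi_\beta-\boldsymbol e_\beta\|_2=n^{-1/2}$. The average of the $n$ reservoir vectors also has norm $n^{-1/2}$. After multiplication by $2\sqrt a$, the two point clouds are thus within Hausdorff distance $o(1)$ of $X$ and of

$$
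Y=\{0\}\cup\{\boldsymbol e_\beta:\beta\text{ is a reservoir}\}.
$$

Fix $\zeta$ sufficiently large in terms of $l$. Then $d_l\ge1/(16\sqrt{Ba})$, and Eq. (C1) gives

$$
\frac{d_l(\mathcal G,\mathcal H)}{\|E\|_2}\ge\frac{\tau\sqrt{n/a}}{96B\zeta}.
$$

Choosing $a=1$ and $\omega=\zeta/\tau$ proves (i). Choosing $a=\lfloor\tau/\zeta\rfloor$ and $\omega=1$ proves (ii).

### 3. Proof of statement (iii)

Let $n\ge\zeta^2$, $\eta=\zeta/\sqrt n$, and $\tau=(3+\eta)n$. For each $\beta\in\Sigma$, take a path $v_0,\dots,v_n$ and attach a leaf $v_i'$ to each $v_i$. Give $\{v_i,v_{i+1}\}$ the weight $\Omega^{i+1}$ and $\{v_i,v_i'\}$ the weight $c\,\Omega^{i+1}$. Add a single probe node for each $(j,\pm)$, joined with unit weight to $v_0$ in every path with $\beta_j=\pm$. Set $c=1$ in $\mathcal G$ and $c=1+\eta$ in $\mathcal H$.

For fixed $n$, the point clouds converge as $\Omega\to\infty$, so it suffices to analyze the limiting chain. For $i<n$, it moves from $v_i$ to $v_{i+1}$ with probability $1/(1+c)$, and otherwise visits $v_i'$ and returns. The terminal pair $\{v_n,v_n'\}$ is absorbing.

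The passage times from $v_i$ to $v_{i+1}$ are independent, with mean $1+2c$ and bounded variance. Crossing a path takes mean time $\tau-\zeta\sqrt n$ in $\mathcal G$ and $\tau+\zeta\sqrt n$ in $\mathcal H$, with variance $O(n)$. By Chebyshev's inequality, a walker from any node of $\mathcal G$ is absorbed by time $\tau$ with probability $1-o(1)$. In $\mathcal H$, a walker from a probe or from any $v_0$ is absorbed by that time with probability $o(1)$.

Differentiating the Poisson weights gives, for a Poisson variable $k$ of mean $\tau$,

$$
\|\partial_\tau\boldsymbol p(\tau|x)\|_1\le\mathbb E|k-\tau|/\tau\le\tau^{-1/2}.\tag{C2}
$$

For $i<n$, the total probability beyond the edge $\{v_i,v_{i+1}\}$ has derivative $p_\tau(x,v_i)/(1+c)$. Hence $p_\tau(x,v_i)=O(\tau^{-1/2})$. The forward equation at $v_i'$ gives the same estimate there. The forward equation at $v_n'$ shows that the two probabilities in a terminal pair differ by at most $\tau^{-1/2}$. A probe carries probability at most $e^{-\tau}$.

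Let $\boldsymbol e_\beta$ be the normalized indicator of the terminal pair of path $\beta$, and let $\alpha_\beta(x)$ be the probability of absorption there by time $\tau$. The preceding estimates give

$$
\Big\|\sqrt2\,\boldsymbol p(\tau|x)-\sum_\beta\alpha_\beta(x)\boldsymbol e_\beta\Big\|_2=O(\tau^{-1/4}).
$$

After multiplication by $\sqrt2$, the cloud of $\mathcal G$ is therefore within $o(1)$ of $X$. The cloud of $\mathcal H$ is within $o(1)$ of

$$
Y=\{0\}\cup\{\alpha_\beta(x)\boldsymbol e_\beta:\ \beta\in\Sigma,\ x\text{ is a node or leaf of path }\beta\}.
$$

Equation (C2), with the backward equations at $v_i'$ and then at $v_i$, shows that $\alpha_\beta$ changes by $O(\tau^{-1/2})$ between adjacent nodes of path $\beta$. Since $\alpha_\beta(v_0)=o(1)$ in $\mathcal H$, all finite zero-dimensional death thresholds of $Y$ are $o(1)$. Section 1 therefore applies.

Fix $\zeta$ sufficiently large. For every $n\ge\zeta^2$ and all sufficiently large $\Omega$, we obtain $d_l\ge1/(8\sqrt B)$. Finally, $N=2B(n+1)+2(l+1)\le5Bn$, so

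$$
\max_e|\log(w'_e/w_e)|\le\eta\le\zeta\sqrt{5B/N}.
$$

This proves (iii).

## References

[1] Q. H. Tran, V. T. Vo, and Y. Hasegawa, *Scale-variant topological information for characterizing the structure of complex networks*, arXiv:1811.03573.

[2] M. De Domenico, Phys. Rev. Lett. **118**, 168301 (2017).

[3] R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016), Chaps. 2 and 4.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Theorem 5.6.

[5] S. Segarra, W. Huang, and A. Ribeiro, *Diffusion and superposition distances for signals supported on networks*, arXiv:1411.7443.

[6] M. Carrière, F. Chazal, Y. Ike, T. Lacombe, M. Royer, and Y. Umeda, *PersLay: A neural network layer for persistence diagrams and new graph topological signatures*, arXiv:1904.09378.

[7] F. Gama, A. Ribeiro, and J. Bruna, *Diffusion scattering transforms on graphs*, arXiv:1806.08829.

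[8] A. Yu. Mitrophanov, J. Appl. Probab. **40**, 970 (2003).

[9] C. A. O'Cinneide, Numer. Math. **65**, 109 (1993).

[10] J. Hermon and Y. Peres, *On sensitivity of mixing times and cutoff*, arXiv:1610.04357.

[11] V. I. Bogachev, M. Röckner, and S. V. Shaposhnikov, J. Funct. Anal. **271**, 1262 (2016).

[12] J. Norris, Y. Peres, and A. Zhai, *Surprise probabilities in Markov chains*, arXiv:1408.0822.

[13] Y. Le Jan, *Markov Paths, Loops and Fields*, Lecture Notes in Mathematics Vol. 2026 (Springer, 2011).

[14] G. Glaeser, Ann. Inst. Fourier **13**, 203 (1963).

[15] F. Chazal, V. de Silva, and S. Oudot, Geom. Dedicata **173**, 193 (2014).
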